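# PRUNING CAN BE EXPONENTIALLY WEAKER THAN DISTILLATION UNDER AN $L_1$ PATH-NORM BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how small a deep ReLU network of $L_1$ path norm $V$ can be made by pruning, when all biases and surviving weights may be retrained but zero weights stay zero. We construct a sparse, tree-shaped network and a data distribution that separate pruning from distillation. A network with two hidden layers, at most $V$ weights and path norm at most $V$ fits the labels. Yet every pruning of path norm $O(V)$ needs $\exp(\Omega(V))$ weights to reduce the squared loss of the zero predictor by ten percent. The bound is still $\exp(V^{1-o(1)})$ if retraining may inflate the norm by a prescribed factor $\exp(o(\log^2V))$. A second construction forces $V^{\Omega(\log V)}$ weights with no restriction on the retrained values. Conversely, a data-free algorithm prunes any tree-shaped network to root-mean-square error $\epsilon$ without increasing its norm. It keeps $\exp(O(\frac V\epsilon\log^2\frac V\epsilon))$ weights per layer, whatever the width and depth. For trees, this determines the exponent of norm-preserving pruning up to logarithmic factors.

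## 1 INTRODUCTION

A trained network is usually made smaller in one of two ways. Pruning deletes weights and retrains those that remain (Han et al., 2015). Distillation fits a new, small network to the behavior of the old one (Hinton et al., 2015). The recent paper *Sample-Efficient Pruning Model Selection via Lasso* (Anonymous) studies how to choose from a pool of pruned networks. Its algorithm `L1Sel` refits the last layer under an $L_1$ penalty, and its extension `L1Sel+` passes the resulting sparsity back by one layer. Success is measured against the best member of the pool. This leaves a prior question open: *if a network has small $L_1$ norm, and a small network can do its job, must any of its small prunings be good?*

For shallow networks the answer is yes. By Maurey's sampling argument (Pisier, 1981; Barron, 1993), a layer of $L_1$ norm $V$ can be replaced by $O(V^2/\epsilon^2)$ of its terms. Repeating this backward through $L$ layers gives $(LV/\epsilon)^{O(L)}$ neurons (E & Wojtowytsch, 2020). One might hope that this exponential growth comes from the crudeness of the sampling, and that a better mask followed by retraining would remove it.

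We show that it cannot be removed, even for functions that have very small networks. In our examples a neuron's side input does two things at once: it can switch the neuron off, and it adds noise. The original network averages the noise away over many branches. A distilled network reads the switches in separate units and never meets the noise. A small pruning can do neither.

The paper makes three contributions.

- **An exponential separation.** We give a tree-shaped network of path norm at most $V$ and a distribution on which distillation needs at most $V$ weights. Pruning needs $\exp(\Omega(V))$ weights if the norm may grow by a constant factor, and $\exp(V^{1-o(1)})$ if it may grow by any fixed polynomial factor (Theorem 1).

- **A separation for unrestricted retraining.** On a second tree-shaped instance, every useful pruning has $V^{\Omega(\log V)}$ weights, even with arbitrary real weights and biases (Theorem 2).

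- **A nearly matching algorithm for trees.** Every tree-shaped network has a norm-preserving pruning with error $\epsilon$ and $\exp(\tilde O(V/\epsilon))$ weights per layer (Theorem 3). The exponent $V/\epsilon$ is therefore correct for trees, up to logarithmic factors (Corollary 1).

## 2 PRELIMINARIES

### 2.1 NOTATIONS

We write $[n]=\{1,\dots,n\}$ and $(u)_+=\max\{u,0\}$. For a matrix $W$, $|W|$ is its entrywise absolute value, and $\mathbf 1$ is the all-ones vector. For a random variable $X$, $\|X\|_2=(\mathbb E X^2)^{1/2}$. A *uniform sign* is uniform on $\{\pm1\}$. Logarithms without a base are natural.

### 2.2 PROBLEM SETUP

**Networks and their prunings.** A *network* with $L$ hidden layers is a parametrized function
$$f(x)=W_{L+1}\big(W_L\cdots(W_1x+b_1)_+\cdots+b_L\big)_++b_{L+1}\in\mathbb R,\qquad x\in[0,1]^d .$$
The *children* of a unit are the neurons or inputs that feed it with nonzero weight. The network is a *tree* if each hidden neuron is a child of at most one unit.

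**Definition 1** (Size & Path norm). *The size of $f$ is the number of nonzero entries of $W_1,\dots,W_{L+1}$. Its path norm is $\|f\|=|W_{L+1}|\cdots|W_1|\mathbf 1$. Biases count toward neither.*

The path norm (Neyshabur et al., 2015) sums the absolute weight products over all input-to-output paths. For a linear model it is the Lasso penalty.

**Definition 2** (Pruning). *A pruning of $f$ is a network with the same layer widths whose weights are zero wherever those of $f$ are zero. Its other weights and all its biases are arbitrary real numbers.*

This covers any mask followed by last-layer refitting, second-order weight updates, or full retraining. It excludes only the growth of new connections.

**Distillable instances.** For a distribution $\mathcal P$ of $(x,y)$, the risk of $g$ is $\mu(g)=\mathbb E(y-g(x))^2$. When $y$ is a uniform sign, the zero predictor has risk $1$.

**Definition 3** (Distillable instance). *A pair $(f,\mathcal P)$ is $V$-distillable if $y$ is a uniform sign and the following hold.*

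1. *$f$ is a tree with fewer than $V$ hidden layers that reads every input coordinate, $\|f\|\le V$, and $\mu(f)\le0.01$.*
2. *Some network with two hidden layers has size at most $V$, path norm at most $V$, and risk at most $0.01$.*

## 3 MAIN RESULTS

### 3.1 ALGORITHM

We first describe the pruning method whose size the lower bound will nearly match. It rests on the fact that most ReLUs in a tree of bounded norm can be made linear.

---

**Algorithm 1** Pruning by Random Marking and Path Sampling

1. **Inputs:** a tree $f$ with $\|f\|\le V$, and a tolerance $\epsilon$.
2. Set $\eta=\epsilon/(4V)$, $G=\lceil5\eta^{-1}\log(2/\eta^2)\rceil$ and $m=\lceil(G+1)^2/\eta^2\rceil$.
3. Propagate the input intervals $[0,1]$ by interval arithmetic. Delete neurons whose output interval is a point, moving their values into biases. Delete neurons with no path to the output. If no weight is left, return the constant.
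4. Rescale so that the absolute incoming weights of every unit sum to one. Let $V_0\le\|f\|$ be the factor removed from the output.
5. ▷ *Marking Step.* For each hidden neuron $z$ with pre-activation interval $[a_z^-,a_z^+]$, put $\ell_z=(-a_z^-)_+$. Mark $z$ independently with probability $p_z=1-\eta^2/(\eta+\ell_z)^2$.
6. Let $f'$ be the rescaled network with every unmarked ReLU replaced by the identity.
7. ▷ *Sampling Step.* Launch $m$ independent walks from the output. Repeat once from every marked neuron that is reached and has fewer than $G$ marked ancestors.
8. Keep only the edges used by walks. Give each its original sign, and as magnitude the fraction of the walks leaving its upper end that use it. Then delete the marked neurons that have $G$ marked ancestors.
9. Choose biases so that, at $x=0$, each unmarked neuron has pre-activation $1$, and each marked neuron and the output have the same pre-activation as in $f'$.
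10. **Return** $V_0$ times this network.

---

**Marking Step (lines 5–6).** The number $\ell_z$ is the length that the ReLU at $z$ cuts from its range. The ranges start with length one, so a typical path can lose only a bounded total length. It therefore meets about $1/\eta$ marked neurons at most, however deep the network is.

**Sampling Step (lines 7–9).** A *walk* moves from a unit to one of its children with probability equal to the absolute weight. It stops on arriving at a marked neuron or an input. The number of walks is multiplied only at marked neurons.

### 3.2 SIZE COMPLEXITY

**Theorem 1** (Pruning under a norm budget). *Let $C\ge1$, $k=\lceil\sqrt{\log_2(256C)}\rceil$ and $V\ge2^{5k+16}$. There is a $V$-distillable instance $(f,\mathcal P)$ such that every pruning $g$ of $f$ with $\|g\|\le CV$ and $\mu(g)\le0.9$ has*
$$\mathrm{size}(g)\ \ge\ \frac{2^{\,V/2^{5k+16}}}{80\,CV}.$$

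**Discussion of Theorem 1.** The bound is $\exp(\Omega(V))$ for constant $C$, and $\exp(V^{1-o(1)})$ whenever $\log C=o(\log^2V)$. It holds for every pruning, so a larger pool or a larger sample does not help. Any selection rule that returns a smaller pruning within the norm budget has risk at least $0.89$ above that of a network with $V$ weights.

The network $f$ is sparse, and a result of this kind needs that. If $f$ were fully connected, every network fitting inside its layers would count as a pruning. In our instances the small network does fit inside the layers of $f$, with one always-active neuron per layer carrying its output upward. Thus permission to grow $2V$ new connections removes the obstruction.

**Theorem 2** (Pruning with unrestricted retraining). *Let $V\ge2^{72}$ and $k=\lfloor\frac19\log_2V\rfloor$. There is a $V$-distillable instance $(f,\mathcal P)$ such that every pruning $g$ of $f$ with $\mu(g)\le0.9$, or with $\mathbb P(\operatorname{sign}g(x)=y)\ge0.53$, has*
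$$\mathrm{size}(g)\ \ge\ \tfrac1{20}\,2^{k(k-3)}=V^{\Omega(\log V)} .$$

**Discussion of Theorem 2.** Here the retrained weights may have any signs, magnitudes and precision. The gap cannot come from the number of inputs that must be read, because the small network reads at most $V$ of them. It comes from the wiring that a pruning inherits. We do not know whether the rate is sharp.

**Theorem 3** (Size Complexity of Algorithm 1). *Let $f$ be a tree with $\|f\|\le V$, and let $0<\epsilon\le V/2$. Algorithm 1 returns a random pruning $g$ that keeps the signs of the surviving weights and has $\|g\|\le\|f\|$. Each weight matrix of $g$ has at most*
$$m^{G+1}=\exp\!\big(O\big(\tfrac V\epsilon\log^2\tfrac V\epsilon\big)\big)$$
*nonzero entries, and $\mathbb E(g(x)-f(x))^2\le\epsilon^2$ for every $x\in[0,1]^d$.*

**Discussion of Theorem 3.** The algorithm uses no data. By Markov's inequality, for any input distribution, a pool of $M$ independent runs contains a candidate with $L_2$ error at most $\sqrt2\epsilon$ with probability at least $1-2^{-M}$. Any network can be unfolded into a tree with the same function and path norm. The theorem applies to that tree, but the result may then contain several copies of an original neuron.

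**Corollary 1.** *Let $N^*(V,\epsilon)$ be the least $N$ with the following property: for every tree with $\|f\|\le V$ and every input distribution, some pruning $g$ has $\|g\|\le V$, at most $N$ nonzero weights per layer, and $\|g(x)-f(x)\|_2\le\epsilon$. There are absolute constants $c,c'>0$ such that, for all sufficiently large $V/\epsilon$,*
$$c\,\frac V\epsilon\ \le\ \log N^*(V,\epsilon)\ \le\ c'\,\frac V\epsilon\log^2\frac V\epsilon .$$

*Proof.* The upper bound follows by integrating Theorem 3 over $x$. For the lower bound, rescale so that $\epsilon=1/2$ and apply Theorem 1 with $C=1$. A pruning within $1/2$ of $f$ has risk at most $0.36$, and it has at most $V+1$ weight matrices. $\square$

## 4 CONCLUSION

A bound on the $L_1$ path norm makes every tree prunable to a number of weights per layer that is independent of its width and depth. In the worst case, if the norm is preserved, that number is exponential in the norm, even when distillation needs only linearly many weights. A superpolynomial gap remains with unrestricted retraining. These are worst-case results with large constants, and we make no claim about networks met in practice. Two questions remain: the correct rate for unrestricted retraining, and whether Theorem 3 extends to all networks without copying neurons.

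## A RELATED WORK

**Compression by sampling.** Barron & Klusowski (2018) view normalized weights as a Markov chain and replace them by the frequencies of sampled paths; see also Theisen et al. (2019). Our Sampling Step uses their construction. Their error bound involves variations of subnetworks, which the path norm alone does not control. E & Wojtowytsch (2020) obtain error $O(LV/\sqrt m)$ with trees of width $m^L$. This is the closest predecessor of Theorem 3, which removes the depth from the exponent. El Cheairi et al. (2025) and Wang et al. (2026) prove other compression upper bounds for wide networks.

**Limits of pruning.** Malach et al. (2020) and Ferré et al. (2026) separate neuron pruning from weight pruning in random networks whose weights are not retrained. Evci et al. (2020) observe empirically that growing new connections improves on a fixed mask. We know of no earlier superpolynomial separation between retrained pruning and distillation in terms of the path norm.

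**Borrowed ideas.** Our hard distributions are broadcast processes on trees (Evans et al., 2000). Bounding a signal by a sum over paths of products of contraction factors follows Evans & Schulman (1999), although the contraction lemmas here are specific to ReLU chains. The Marking Step was suggested by optimal stopping. There, Dupuis & Wang (2002) restrict decisions to random times, and Chen & Goldberg (2018) show that a nesting depth of order $1/\epsilon$ suffices for any horizon.

## B SIZE LOWER BOUND UNDER A NORM BUDGET

This section proves Theorem 1.

### B.1 PRELIMINARY

**Sign trees.** Both hard instances are built from *cells* arranged in an $m$-ary tree, where now $m=\lceil100V^2\rceil$. The output unit and each cell have $m$ children in this tree. The children of the lowest cells are input coordinates, called *leaves*.

Each cell has private random variables, including a *flip* $\chi\in\{\pm1\}$. These are independent across cells and independent of the uniform sign $y$. Each cell and leaf also has a *state* $\sigma$. The children of the output have state $y$, and the children of a cell with state $\sigma$ have state $\sigma\chi$.

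A cell also receives *side inputs*. Each is a separate input coordinate, carried to the proper layer by its own *wire*: a chain of neurons with weight $1$ and bias $0$.

Two technical lemmas, proved in Section B.6, are used for both instances.

**Lemma 1** (Telescoping). *Let $\sigma$ be a uniform sign, and let $X_1,\dots,X_m$ be bounded and conditionally independent given $\sigma$. There are bounded random variables $\beta_j$, independent of $(\sigma,X_1,\dots,X_m)$, such that for every locally bounded Borel function $\psi$,*
$$\mathbb E\Big[\sigma\,\psi\Big(\sum_jX_j\Big)\Big]=\sum_j\mathbb E[\sigma\,\psi(X_j+\beta_j)] .$$

For $\omega\neq0$ we have $\omega\cdot(u)_+=\pi(\omega u)$, where $\pi=\max\{\cdot,0\}$ if $\omega>0$ and $\pi=\min\{\cdot,0\}$ if $\omega<0$. Multiplying each neuron of a chain by the product of the weights above it therefore gives a recursion of the following form.

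**Lemma 2** (Chains). *Let $u_t=\pi_t(u_{t-1}+a_t)$ for $t\in[T]$, where each $\pi_t$ is $\max\{\cdot,0\}$ or $\min\{\cdot,0\}$. Put $A_t=\sum_{r>t}a_r$. Then*
$$u_T=\min\{\max\{u_0+A_0,\ \mathrm{lo}\},\ \mathrm{hi}\},$$
*where $\mathrm{lo}\le\mathrm{hi}$ are formed from $A_1,\dots,A_T,\pm\infty$ by minima and maxima, in a pattern depending only on the $\pi_t$. In particular, a retrained wire is piecewise linear with at most two breakpoints, and each slope is zero or the product of its weights.*

**The instance.** Set
$$K=2^{k+4},\quad Q=K(K+2),\quad\Lambda=Q+K+2,\quad T=\Big\lfloor\frac V{12k2^kK^2}\Big\rfloor,\quad D=kT,\quad\delta=\frac{6\cdot2^k}V .$$
The hypothesis on $V$ gives $T\ge1$ and $\delta\le1/2$. Since $\Lambda\le2K^2$ and $12k\le2^{k+4}$,
$$2^kD\Lambda\le V/6,\qquad 2T/K\ge V/2^{5k+16}.\tag{1}$$

Each cell is one neuron. There are $D$ levels of cells, numbered from the bottom and divided into $k$ consecutive *blocks* of $T$ levels. For each example $(x,y)$ we first draw *slots* $J=(J_1,\dots,J_k)$ independently, with $J_b$ uniform in block $b$. Given $J$, the example is a sign tree with the following private variables.

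- At a level that is not a slot, $\chi=1$ and $s$ is uniform on $[1,1+K]$.
- At a slot, $\chi$ is a uniform sign and $s=\chi$.
- At every level, an independent *offset* $R$ is uniform on $[1,1+Q]$.

Put $c_0=0$. For $t\ge1$, put $c_t=1/2$ if $t$ is a slot and $c_t=1+K/2$ otherwise. A cell at level $t$ has side inputs $(R+s)/\Lambda$, $R/\Lambda$ and $c_{t-1}/\Lambda$. The output unit has side input $c_D/\Lambda$. A leaf with state $\sigma$ has value $\frac12+\delta\sigma$. All inputs lie in $[0,1]$.

In $f$, a cell at level $t$ and the output compute
$$h=\big(\bar h+(R+s)-R-c_{t-1}\big)_+,\qquad f=2^k(\bar h-c_D).$$
Here $\bar h$ is the average over the $m$ children, and a leaf $x$ enters as $(x-\frac12)/\delta$.

The proof of Theorem 1 uses three lemmas.

**Lemma 3.** *This instance is $V$-distillable.*

Fix a pruning $g$ with $\|g\|\le B$. Call a leaf *live* if all weights of $g$ on its path to the output are nonzero. For a given live leaf, let $\omega_t$ be the product of the weights from level $t$ of this path to the output, for $0\le t\le D$.

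**Lemma 4** (Path expansion). *We have $\mathbb E[yg(x)]=\sum_{p\ \mathrm{live}}I_p$, where*
$$I_p=\mathbb E[\sigma_0\,s_{J_1}\cdots s_{J_k}\,u_D],\qquad u_0=\omega_0(\tfrac12+\delta\sigma_0),\qquad u_t=\pi_t\big(u_{t-1}+\xi_t(R_t+s_t)+\beta_t\big).$$
*The map $\pi_t$ is determined by the sign of $\omega_t$. The function $\xi_t$ is deterministic, continuous and piecewise linear, with at most two breakpoints and slopes in $[-B,B]$. The variables $J,R_t,s_t$ are distributed as above, and $\sigma_0$ is a uniform sign. Given $J$, the variables $\sigma_0,s_1,\dots,s_D$ are independent of each other and of $(R_t,\beta_t)_{t\le D}$.*

**Lemma 5** (One path). *For each live leaf and each $\tau\in(0,B]$,*
$$|I_p|\le\tau+\delta|\omega_0|\Big(\frac6K+\frac{\log_2(2B/\tau)}T\Big)^k .$$

### B.2 PROOF OF LEMMA 3

By (1), $\|f\|=2^k(1/\delta+(3D+1)\Lambda)\le V$ and $D<V$.

Condition on $J$, and let $\alpha_t=2^{-\#\{b:J_b\le t\}}$. We claim that, given their common state $\sigma$, the average of $m$ siblings at level $t$ is within $t(K+2)/\sqrt m$ of $c_t+\alpha_t\sigma$ in $L_2$. This is exact for $t=0$.

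Assume the claim at level $t-1$. A cell at level $t$ is then within $(t-1)(K+2)/\sqrt m$ of
$$h^*=(s+\alpha_{t-1}\sigma\chi)_+=(s+\alpha_{t-1}\sigma)\,\mathbb 1\{\chi=1\}.$$
Given $\sigma$, the values $h^*$ of the siblings are independent, lie in $[0,K+2]$, and have mean $c_t+\alpha_t\sigma$. Averaging proves the claim at level $t$. Since $\alpha_D=2^{-k}$,
$$\|f(x)-y\|_2\le2^kD(K+2)/\sqrt m\le0.1 .$$

For the small network, choose $n=100\cdot2^k\le m$ leaves below distinct top-level cells. For each chosen leaf let $Z=\sum(-s)_+$, summed over the cells on its path. This counts the flips equal to $-1$, and each summand is one first-layer neuron. The leaf's state $\sigma_0$ is an affine function of its value, which one more first-layer neuron copies. Two second-layer neurons then give
$$(\sigma_0-Z)_+-(-\sigma_0-Z)_+=y\,\mathbb 1\{Z=0\}.\tag{2}$$

Output $2^k/n$ times the sum of (2) over the chosen leaves. The events $\{Z=0\}$ are independent and have probability $2^{-k}$, so the risk is $(2^k-1)/n\le0.01$. By (1), the size is $n(4D+5)\le V$ and the path norm is $2^{k+1}(1/\delta+2D\Lambda)\le V$. $\square$

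### B.3 PROOF OF LEMMA 4

Condition on $J$. In $g$, a cell with state $\sigma$ outputs $(\sum_jw_jg_j+a)_+$. Here the $g_j$ are the outputs of its $m$ children, and $a$ collects its bias and its three retrained wires.

The state $\sigma'=\sigma\chi$ of the children is a uniform sign, and $(\sigma',g_1,\dots,g_m)$ is independent of $(\chi,a)$. For Lipschitz $\psi$, put $\tilde\psi(u)=\mathbb E[\chi\,\psi((u+a)_+)]$. Lemma 1 gives
$$\mathbb E\Big[\sigma\,\psi\Big(\Big(\sum_jw_jg_j+a\Big)_+\Big)\Big]=\mathbb E\Big[\sigma'\tilde\psi\Big(\sum_jw_jg_j\Big)\Big]=\sum_j\mathbb E[\sigma'\psi_j(g_j)],$$
where $\psi_j(v)=\mathbb E\tilde\psi(w_jv+\beta_j)$. Each term on the right has the same form as the left side, one level lower.

Apply Lemma 1 at the output unit with $\psi$ the identity, and iterate this identity down to the leaves. We obtain one term per leaf. In that term the neurons on the leaf's path are evaluated with their other children replaced by independent shifts. The result is multiplied by $\sigma_0\prod_t\chi_t=\sigma_0\prod_bs_{J_b}$.

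If the leaf is not live, the evaluation does not depend on $\sigma_0$, so the term vanishes. The shift at the output unit drops out for the same reason.

For a live leaf, multiply the neuron at level $t$ by $\omega_t$. Let $\xi_t$ be the resulting contribution of the wire that carries $R_t+s_t$. Collect the shift, the bias and the other two wires in $\beta_t$. By Lemma 2, each slope of $\xi_t$ is zero or $1/\Lambda$ times a path product of $g$, so it lies in $[-B,B]$. $\square$

### B.4 PROOF OF LEMMA 5

STEP 1: CLASSIFYING THE LEVELS

Call level $t$ *irregular* if $\xi_t$ has a breakpoint in $(R_t-1,R_t+K+1)$. This has probability at most $2(K+2)/Q=2/K$. Otherwise the level is *regular*, and $s\mapsto\xi_t(R_t+s)$ is affine on $[-1,K+1]$ with some slope $\gamma_t$. A regular level $j$ is

- *small* if $|\gamma_j|\le\tau$;
- *covered* if it is not small and $|\gamma_j|\le2|\gamma_r|$ for some regular $r<j$ in the same block;
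- a *record* otherwise.

Within a block, $|\gamma_j|$ more than doubles from one record to the next and lies in $(\tau,B]$. So a block has at most $\log_2(2B/\tau)$ records. The classification within a block depends on the offsets of that block, and not on $J$.

STEP 2: CONTRACTION IN A BLOCK

Condition on $J$ and on all $R_t$ and $\beta_t$. Let $\Phi_b$ be the random map that takes the value of $u$ entering block $b$ to the value leaving it. Define
$$\psi_k(u)=u,\qquad\psi_{b-1}(u)=\mathbb E[s_{J_b}\psi_b(\Phi_b(u))].$$
The conditional value of $I_p$ is
$$\tfrac12\big[\psi_0(\omega_0(\tfrac12+\delta))-\psi_0(\omega_0(\tfrac12-\delta))\big].\tag{3}$$
Each $\Phi_b$ is $1$-Lipschitz and $|s_{J_b}|=1$. So passing from $\psi_b$ to $\psi_{b-1}$ increases neither the Lipschitz constant nor the supremum norm.

Suppose $J_b$ is small. Changing the sign of $s_{J_b}$ moves $\Phi_b(u)$ by at most $2\tau$, so $\sup|\psi_{b-1}|\le\tau$. Then (3) is at most $\tau$ in absolute value.

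Suppose instead that $j=J_b$ is covered by $r$. We claim that
$$\mathrm{Lip}(\psi_{b-1})\le\frac4K\,\mathrm{Lip}(\psi_b).\tag{4}$$
For $t$ in the block, let $P_t$ be the sum of $\xi_i(R_i+s_i)+\beta_i$ over the levels $i\le t$ of the block. Let $P$ be the sum over the whole block. Apart from finitely many $u$, the map $\Phi_b$ equals $u+P$ where all neurons are active, and it is locally constant elsewhere. Take a Borel version of $\psi_b'$ bounded by $\mathrm{Lip}(\psi_b)$. By Fubini's theorem, for almost every $u$,
$$\psi_{b-1}'(u)=\mathbb E\Big[s_j\,\psi_b'(u+P)\prod_t\mathbb 1\{\omega_t(u+P_t)>0\}\Big].$$

Fix every $s_t$ other than $s_r$ and $s_j$. Level $r$ is not a slot, so $s_r$ is uniform on $[1,1+K]$. Put $\lambda=\gamma_j/\gamma_r$, so that $|\lambda|\le2$, and put $v=s_r+\lambda s_j$.

The conditions with $t<j$, together with $s_r\in[1,1+K]$, confine $s_r$ to an interval $I$ that does not depend on $s_j$. The remaining factors, apart from $s_j$ itself, depend on $(s_r,s_j)$ only through $v$. Call their product $H(v)$, so that $|H|\le\mathrm{Lip}(\psi_b)$. The expectation over $(s_r,s_j)$ is
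$$\frac1{2K}\int H(v)\big(\mathbb 1\{v-\lambda\in I\}-\mathbb 1\{v+\lambda\in I\}\big)\,dv .$$
The two indicators differ on a set of length at most $4|\lambda|\le8$. This proves (4).

STEP 3: AVERAGING OVER THE SLOTS

Let $\rho_b$ be $0$ if $J_b$ is small, $4/K$ if it is covered, and $1$ otherwise. By Step 2, (3) is at most $\tau+\delta|\omega_0|\prod_b\rho_b$ in absolute value, for all values of the $\beta_t$.

Each $\rho_b$ depends only on $J_b$ and the offsets of block $b$, so the $\rho_b$ are independent. The slots are independent of the offsets, so Step 1 gives
$$\mathbb E\rho_b\le\frac4K+\frac2K+\frac{\log_2(2B/\tau)}T .\qquad\square$$

### B.5 MAIN PROOF OF THEOREM 1

Let $g$ be a pruning with $\|g\|\le B:=CV$ and size $N$. If $N=0$, its risk is at least $1$. Otherwise suppose that $N$ is below the stated bound, and take $\tau=1/(40N)$. By (1),
$$\log_2(2B/\tau)=\log_2(80CVN)\le2T/K .$$
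The bracket in Lemma 5 is therefore at most $8/K=2^{-k-1}$.

There are at most $N$ live leaves, and their values of $|\omega_0|$ sum to at most $B$. Lemmas 4 and 5 give
$$\mathbb E[yg(x)]\le\frac1{40}+\delta B\,2^{-k(k+1)}=\frac1{40}+6C\,2^{-k^2}\le\frac1{40}+\frac6{256}<\frac1{20}.$$
Hence $\mu(g)\ge1-2\mathbb E[yg(x)]>0.9$. Together with Lemma 3, this proves the theorem. $\square$

### B.6 PROOFS FOR TECHNICAL LEMMAS

*Proof of Lemma 1.* Take new independent variables $X_i^\pm$ with the law of $X_i$ given $\sigma=\pm1$. Put $\beta_j=\sum_{i<j}X_i^++\sum_{i>j}X_i^-$ and $E_j=\mathbb E\psi(\sum_{i\le j}X_i^++\sum_{i>j}X_i^-)$. The $j$-th term on the right is $\frac12(E_j-E_{j-1})$. The left side is $\frac12(E_m-E_0)$. $\square$

*Proof of Lemma 2.* The variable $v_t=u_t+A_t$ equals $\max\{v_{t-1},A_t\}$ or $\min\{v_{t-1},A_t\}$, and $v_T=u_T$. Each step projects onto a half-line. A composition of such projections is the projection onto an interval, possibly a single point. The endpoints of this interval are the images of $-\infty$ and $+\infty$. The statement about wires is the case of constant $a_t$; a wire with a zero weight is constant. $\square$

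## C SIZE LOWER BOUND FOR UNRESTRICTED RETRAINING

This section proves Theorem 2. Lipschitz constants are of no use without a norm bound, so we work with a scale-free quantity.

### C.1 PRELIMINARY

**The instance.** Here $k\ge8$. Set
$$T=2^k,\quad K=T^3,\quad Q=4T^2(K+2),\quad\Lambda=Q+2(K+2)\le5T^5 .$$
We use a sign tree with $k$ levels, in which each cell is a chain of $T$ neurons. A leaf with state $\sigma$ has value $(1+\sigma)/2$.

Each cell independently draws a uniform sign $\chi$ and an index $J$ uniform in $[T-1]$. It sets $S_J=\chi$ and draws the other coordinates of $S\in\mathbb R^T$ independently and uniformly from $[1,1+K]$. Put $S_0=0$ and $s_t=S_t-S_{t-1}$, so that $|s_t|\le K+2$. Neuron $t$ of the cell has side inputs $(R_t+s_t)/\Lambda$ and $R_t/\Lambda$. The offsets $R_t$ are independent and uniform on $[K+2,K+2+Q]$.

In $f$, a cell computes $h_t=(h_{t-1}+s_t)_+$ for $t\in[T]$ and outputs $h_T$. At the lowest level, $h_0$ is the average of $2x-1$ over the cell's leaves. At higher levels, $h_0=\bar h-c$, where $\bar h$ is the average output of the child cells and $c=(K+3)/2$. The output unit computes $2^k(\bar h-c)$.

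**Lemma 6.** *This instance is $V$-distillable.*

For a random variable $X$ attached to a state $\sigma$, define
$$\mathrm{disc}(X)=\sup_{\theta\in\mathbb R}\big|\mathbb E[\sigma\,\mathbb 1\{X\le\theta\}]\big| .$$
This is half the Kolmogorov distance between the two conditional laws of $X$. Taking limits and complements shows that it bounds the same expression for every half-line. So it is unchanged by nonzero scaling, and it is not increased by an independent shift. For siblings $g_1,\dots,g_m$, Lemma 1 gives
$$\mathrm{disc}\Big(\sum_jw_jg_j\Big)\le\sum_{j:\,w_j\ne0}\mathrm{disc}(g_j).\tag{5}$$

**Lemma 7** (Contraction in a cell). *In any pruning, suppose a cell receives the outputs $g_j$ of its children with weights $w_j$. Then its output $g_{\rm out}$ satisfies*
$$\mathrm{disc}(g_{\rm out})\le\frac8T\sum_{j:\,w_j\ne0}\mathrm{disc}(g_j).$$

### C.2 PROOF OF LEMMA 6

Suppose $h_0=\alpha\sigma\chi$ with $0\le\alpha\le1$. If $\chi=1$, no pre-activation is negative, and $h_T=\alpha\sigma+S_T$. If $\chi=-1$, then $h_J=0$ and $h_T=S_T+1$. So $h_T\in[0,K+2]$, and its mean given $\sigma$ is $c+\alpha\sigma/2$.

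A cell is $1$-Lipschitz in $h_0$. The induction in Section B.2 therefore gives $\|f(x)-y\|_2\le2^kk(K+2)/\sqrt m\le0.1$. Also $\|f\|=2^k(2+2kT\Lambda)\le V$, and $f$ has $kT<V$ hidden layers.

For the small network, note that $\sum_{t\le T}(-S_t)_+=\mathbb 1\{\chi=-1\}$, and that $S_t$ is a linear function of $2t$ inputs. Sum these neurons over the $k$ cells of a path to obtain $Z$. Use (2) on $n=100\cdot2^k$ paths as before. The risk is at most $0.01$, and the size is $n(kT^2+3kT+5)\le V$. The path norm is
$$2^{k+1}\big(2+kT(T+1)\Lambda\big)\le24k\,2^{8k}\le2^{9k}\le V.\qquad\square$$

### C.3 PROOF OF LEMMA 7

If a weight between consecutive neurons of the cell is zero, the output is independent of the state, and there is nothing to prove.

Otherwise, rescale the chain to the form of Lemma 2. Then $g_{\rm out}=u_T$, $u_0$ is a nonzero multiple of $\sum_jw_jg_j$, and $a_t$ depends only on $(R_t,s_t)$. Let $\sigma'=\sigma\chi$ be the state of the children, and put
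$$F(v)=\mathbb E[\sigma'\,\mathbb 1\{u_0\le v\}],\qquad\Delta=\sup_v|F(v)| .$$
By (5), it suffices to prove $\mathrm{disc}(g_{\rm out})\le8\Delta/T$.

STEP 1: REMOVING THE NONLINEARITIES

Fix $\theta$, and let $\mathcal E=\{\mathrm{lo}\le\theta<\mathrm{hi}\}$. By Lemma 2,
$$\mathbb 1\{u_T\le\theta\}=\mathbb 1\{\mathrm{hi}\le\theta\}+\mathbb 1_{\mathcal E}\,\mathbb 1\{u_0\le\theta-A_0\}.$$
The pair $(\sigma',u_0)$ is independent of the cell's private variables, and $\mathbb E\sigma'=0$. Therefore
$$\mathbb E[\sigma\,\mathbb 1\{u_T\le\theta\}]=\mathbb E[\chi\Psi],\qquad\Psi=\mathbb 1_{\mathcal E}\,F(\theta-A_0),\qquad|\Psi|\le\Delta.\tag{6}$$

STEP 2: TWO EXCEPTIONAL EVENTS

The wire carrying $R_t+s_t$ has a breakpoint within $K+2$ of $R_t$ with probability at most $4(K+2)/Q=T^{-2}$. Outside an event of probability $1/T$, this happens for no $t$. Condition on such offsets. Each $a_t$ is then affine in $s_t$, and we extend it affinely to all of $\mathbb R$. Now $\Psi=\Psi(S)$ is defined on $\mathbb R^T$, and
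$$A_0=\sum_t\nu_tS_t+\text{const}$$
for some coefficients $\nu_t$.

Let $r$ be the first index that maximizes $|\nu_r|$. It depends only on the offsets, so $J=r$ has probability at most $1/(T-1)\le2/T$. Condition on $J=j\ne r$.

STEP 3: A SHIFT THAT EXCHANGES THE TWO FLIPS

Let $S^\pm$ have the law of $S$ given $\chi=\pm1$. Put $\lambda=\sum_t\nu_t/\nu_r$, or $\lambda=0$ if $\nu_r=0$. Then $|\lambda|\le T$. Define $v=\mathbf 1-\lambda e_r$, where $e_r$ is the $r$-th basis vector.

Since $v_j=1$, the $j$-th coordinate of $S^-+2v$ equals $1$. Its other coordinates are shifted uniform variables. So its total variation distance from $S^+$ is at most $\sum_{t\ne j}2|v_t|/K\le4T/K$, and
$$|\mathbb E\Psi(S^+)-\mathbb E\Psi(S^-+2v)|\le8T\Delta/K .$$

Next compare $S^-+2v$ with $S^-$. The value of $A_0$ is the same, because $\sum_t\nu_tv_t=0$. By Lemma 2, $\mathcal E$ is a Boolean combination of the $T$ conditions $A_t\le\theta$, $t\in[T]$. These involve only $s_2,\dots,s_T$, so adding $2\cdot\mathbf 1$ to $S$ leaves them unchanged. Each is an affine condition in $S_r$. The remaining shift $-2\lambda e_r$ therefore changes its truth value with probability at most $2T/K$. Hence
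$$|\mathbb E\Psi(S^-+2v)-\mathbb E\Psi(S^-)|\le2T^2\Delta/K .$$

The conditional value of (6) is $\frac12(\mathbb E\Psi(S^+)-\mathbb E\Psi(S^-))$, which is at most $5\Delta/T$ in absolute value. The two exceptional events add at most $3\Delta/T$. $\square$

### C.4 MAIN PROOF OF THEOREM 2

Let $g$ be a pruning of size $N$. Each leaf has discrepancy $1/2$, and at most $N$ leaves have a nonzero weight. Applying (5) at the output and Lemma 7 at each of the $k$ levels gives, relative to the state $y$,
$$\mathrm{disc}(g(x))\le\tfrac N2\,(8/T)^k .$$

The accuracy of $\operatorname{sign}g$ is $\frac12+\mathbb E[y\,\mathbb 1\{g>0\}]\le\frac12+\mathrm{disc}(g(x))$, with the convention $\operatorname{sign}0=-1$.

For the risk, let $\bar g=-1+\int_{-1}^1\mathbb 1\{g>\theta\}\,d\theta$ be the truncation of $g$ to $[-1,1]$. Then
$$\mu(g)\ge\mu(\bar g)\ge1-2\mathbb E[y\bar g]\ge1-4\,\mathrm{disc}(g(x)).$$

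Either hypothesis of the theorem therefore forces $\mathrm{disc}(g(x))\ge1/40$. This gives $N\ge(T/8)^k/20=2^{k(k-3)}/20$. Together with Lemma 6, the theorem follows. $\square$

## D SIZE UPPER BOUND OF ALGORITHM 1

This section proves Theorem 3.

### D.1 PRELIMINARY

Line 3 does not change the function or increase the path norm. After line 4 we may assume $V_0=1$, and it suffices to prove an error of at most $4\eta$. Fix $x$. All $L_2$ norms below refer to the randomness of the algorithm.

Let $f^\circ$ be obtained from $f'$ by freezing every marked neuron with $G$ marked ancestors at its value for the input $0$. In $f'$, $f^\circ$ and $g$, the absolute incoming weights of each unit sum to at most one. So every pre-activation is $1$-Lipschitz in the input for the supremum norm.

**Lemma 8** (Marking). $\|f'(x)-f(x)\|_2\le\sqrt2\,\eta$.

**Lemma 9** (Freezing). $\|f^\circ(x)-f'(x)\|_2\le\eta$.

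**Lemma 10** (Sampling). $\|g(x)-f^\circ(x)\|_2\le\eta$.

### D.2 PROOF OF LEMMA 8

Let $a,h$ be the pre-activation and output of a neuron $z$ in $f$, and let $a',h'$ be those in $f'$. We show by induction that $(h'-h)_+$ and $(h-h')_+$ each have $L_2$ norm at most $\eta$. This is trivial at the inputs. If it holds for the children of $z$, Minkowski's inequality gives the same bounds for $(a'-a)_+$ and $(a-a')_+$.

We always have $h'\le(a')_+$, so $(h'-h)_+\le(a'-a)_+$. If $a\ge0$, then $h=a$ and $h'\ge a'$, so $(h-h')_+\le(a-a')_+$. If $a<0$, then $h=0$ and $-a\le\ell_z$, so
$$(h-h')_+\le\mathbb 1\{z\text{ unmarked}\}\big(\ell_z+(a-a')_+\big).$$
The mark of $z$ is independent of $a'$. The right side therefore has norm at most $\sqrt{1-p_z}\,(\ell_z+\eta)=\eta$.

At the linear output unit, the positive and negative parts of the error each have norm at most $\eta$. This proves the lemma. $\square$

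### D.3 PROOF OF LEMMA 9

Let $r_z'\le1$ and $r_z$ be the lengths of the pre-activation and output intervals of $z$, and put $r_z=1$ for an input. Then $r_z'=\sum_j|w_j|r_j$, summed over the children. Line 3 ensures $a_z^+>0$, so $r_z=r_z'-\ell_z$.

Run a walk from $z$ all the way to an input, without stopping at marks. Let $X_z$ count the marked neurons it visits, including $z$. We claim that
$$\mathbb E(1+\eta/4)^{X_z}\le2-r_z ,$$
where the expectation is over the walk and the marks. This holds at the inputs. Since $p_z\le2\ell_z/\eta$, the inductive step is
$$\mathbb E(1+\eta/4)^{X_z}\le(1+p_z\eta/4)(2-r_z')\le2-r_z'+\ell_z=2-r_z .$$
For the count $X$ on a walk from the output, Markov's inequality gives
$$\mathbb P(X>G)\le2(1+\eta/4)^{-G}\le\eta^2 .$$

Freezing a neuron changes its value by at most $1$, and all activations are $1$-Lipschitz. So $|f^\circ(x)-f'(x)|\le q$, where $q=\mathbb P(X>G\mid\text{marks})$. Finally,$$\mathbb Eq^2\le\mathbb Eq\le\eta^2.\qquad\square$$

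### D.4 PROOF OF LEMMA 10

Condition on the marks. Call the output, and every marked neuron with fewer than $G$ marked ancestors, a *launching unit*. For the analysis, draw $m$ walks independently from every launching unit, whether or not it is reached.

A walk from $z$ stops at some $Z$. Let $\varsigma$ be the product of the signs along it. The neurons in between are linear in $f^\circ$, so
$$a_z^\circ(x)=a_z^\circ(0)+\mathbb E\big[\varsigma\,(h_Z^\circ(x)-h_Z^\circ(0))\big].$$
The variable inside the expectation lies in $[-1,1]$.

In $g$, an unmarked neuron has pre-activation $1$ at the input $0$, so it acts linearly on all of $[0,1]^d$. Because $f$ is a tree, it is visited only by walks from its nearest launching ancestor. The fractions in line 8 therefore telescope along each walk. With line 9, this gives
$$a_z^g(x)=a_z^\circ(0)+\frac1m\sum_{i=1}^m\varsigma_i\,\big(h_{Z_i}^g(x)-h_{Z_i}^\circ(0)\big),$$
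where we set $h^g=h^\circ$ at inputs and frozen neurons.

The $L_2$ error at $z$ is thus at most $m^{-1/2}$ plus the largest $L_2$ error at a possible endpoint. A path contains at most $G+1$ launching units. So the error at the output is at most $(G+1)/\sqrt m\le\eta$. $\square$

### D.5 MAIN PROOF OF THEOREM 3

By Lemmas 8–10, the returned network satisfies $\|g(x)-f(x)\|_2\le(2+\sqrt2)\eta V_0\le\epsilon$. It uses only edges of $f$, with their original signs. Before the final multiplication by $V_0$, the absolute incoming weights of each unit sum to at most one. Hence $\|g\|\le V_0\le\|f\|$.

Every retained edge lies on a maximal concatenation of at most $G+1$ walks starting from the output. There are at most $m^{G+1}$ such concatenations, and each contains at most one edge per layer. Since $G=O(\eta^{-1}\log\eta^{-1})$ and $\log m=O(\log\eta^{-1})$, the size bound follows. $\square$
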